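# Over-Parameterized Matrix Completion via Damped Alternating Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating ridge regression is a standard method for matrix completion. In practice it is started at random, given a search rank above the true rank, and run on one fixed set of observations. Existing guarantees for alternating minimization require the exact rank, and they either draw fresh observations at every iteration or pay a polynomial factor in the condition number. We remove these requirements for an alternating scheme that decreases its damping geometrically and periodically reseeds its weakest columns. From $O(\mu r^3 n\log^2 n)$ random entries, it converges linearly to a $\mu$-incoherent matrix of rank $r$. Neither the sample size nor the rate depends on the condition number, the search rank or the target accuracy. With noise, it attains the oracle error for the true rank up to a logarithmic factor. The proof constructs a sample-dependent Hilbert norm in which the sampling error is small for every matrix, and in which a Gaussian start is already well aligned with the target. The analysis of the iterates is then deterministic.

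**Index Terms:** matrix completion, alternating minimization, over-parameterization, preconditioning, random initialization.

## I. Introduction

Matrix completion asks for a rank-$r$ matrix $X_\star\in\mathbb R^{n_1\times n_2}$, given the entries of $M=X_\star+Z$ on a random set $\Omega$ of density $p$. Here $Z$ is noise. Nuclear norm minimization solves the noiseless problem from a nearly minimal number of entries, without knowledge of $r$ [1]–[3]. Large problems are usually solved in the factorized form
$$
\min_{L,R}\ \frac1{2p}\|\mathcal P_\Omega(LR^\top-M)\|_F^2, \tag{1}
$$
by alternating ridge regressions for the two factors [4], [5].

The theory of alternating minimization assumes a different setting. The classical analyses [6], [7] use the exact rank, a spectral initialization and an independent sample at every step. Their sample size is polynomial in the condition number $\kappa$. The dependence on $\kappa$ was made logarithmic in [8], which still resamples. Resampling was removed in [9], which is still polynomial in $\kappa$.

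Overestimating the rank creates a further difficulty, because (1) then has incorrect global minimizers arbitrarily close to $X_\star$. Damped preconditioning handles an overestimated rank in matrix and tensor sensing [18]–[21]. Those proofs need restricted isometry or restricted strong convexity, and entry sampling has neither property. This leaves the following question: **can alternating minimization with an overestimated rank complete a matrix exactly, at a linear rate, from a random start and one sample whose size does not depend on the condition number?**

We show that Algorithm 1 does so. It runs in stages of $O(\log n)$ sweeps, where $n=n_1+n_2$. Between stages it halves the damping and replaces the weaker half of its columns by a small Gaussian seed. It uses no sample splitting, no trimming of rows and no SVD of an $n_1\times n_2$ matrix.

> **Algorithm 1: Damped alternating minimization**
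>
> **Input:** $\mathcal P_\Omega(M)$, $p$, search rank $2k$, initial damping $\lambda_0$.
>
> 1. Set $T=\lceil\log_2n\rceil+7$, $X=0$ and $\widehat R=0\in\mathbb R^{n_2\times k}$.
> 2. Draw $G\in\mathbb R^{n_2\times k}$ once, with independent $\mathcal N(0,1/k)$ entries.
> 3. For stages $s=0,1,2,\dots$:
>    - Set $\lambda_s=2^{-s}\lambda_0$ and $R=[\widehat R,\ \lambda_sG/(4n)]$.
>    - Repeat $T$ times: $(X,L)\leftarrow\mathtt{Step}(M,X,R,\lambda_s)$, then $(X^\top,R)\leftarrow\mathtt{Step}(M^\top,X^\top,L,\lambda_s)$.
>    - Set $\widehat R=RO$, where the columns of $O$ are the top $k$ right singular vectors of $R$.

> **Algorithm 2: $\mathtt{Step}(M,X,R,\lambda)$**
>
> 1. Compute $\widetilde L$ by one of two rules.
>    - (LS) $\widetilde L=\arg\min_L\ p^{-1}\|\mathcal P_\Omega(LR^\top-M)\|_F^2+\lambda^2\|L\|_F^2$.
>    - (PG) $\widetilde L=\big(X+p^{-1}\mathcal P_\Omega(M-X)\big)R\,(R^\top R+\lambda^2I)^{-1}$.
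> 2. Return the estimate $X^+=\widetilde LR^\top$ and the factor $L=\widetilde L(R^\top R+\lambda^2I)^{1/2}$.

The set $\Omega$ is transposed together with $M$, and estimates are stored in factored form. Rule LS is exact ridge regression. When $X=L'R^\top$, rule PG is a unit gradient step from $L'$ on the ridge objective, with preconditioner $(R^\top R+\lambda^2I)^{-1}$. Line 2 is a damped version of the usual orthonormalization between half-steps.

### A. Our contributions

- We prove exact recovery at a linear rate, for both rules, from $O(\mu r^3n\log^2n)$ entries. To our knowledge, this is the first guarantee for over-parameterized alternating minimization in matrix completion with a sample size independent of the condition number and the accuracy.
- With bounded noise, we obtain spectral, Frobenius and entrywise error bounds that involve the true rank only.
- We replace the usual leave-one-out analysis of a trajectory by a single change of norm (Lemma 1). One event then covers every iteration and every spectrum of $X_\star$.

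**Table I.** Guarantees for factorized methods with square targets and accuracy $\epsilon$. Factors of $\mu$ and $\log n$ are omitted.

| Method | Entries | Rank | Start | One sample |
|---|---|---|---|---|
| Alternating [6] | $nr^{4.5}\kappa^4\log(1/\epsilon)$ | exact | spectral | no |
| Alternating [7] | $nr^3\kappa^2\,\mathrm{polylog}(1/\epsilon)$ | exact | spectral | no |
| Alternating [8] | $nr^9\,\mathrm{polylog}(\kappa/\epsilon)$ | exact | spectral | no |
| Penalized alternating [9] | $nr^7\kappa^6$ | exact | spectral | yes |
| Gradient descent [11] | $nr^2\kappa^{14}$ | exact | spectral | yes |
| Gradient descent, PSD target [17] | $nr^9\kappa^6\,\mathrm{polylog}(1/\epsilon)$ | overestimated | random | yes |
| Algorithm 1 | $nr^3$ | overestimated | random | yes |

### B. Related work

**Nonconvex matrix completion.** Leave-one-out arguments remove resampling for gradient descent [10], [11] and singular value projection [12]. We use that idea once, on an auxiliary fixed point that does not involve the algorithm. Treating the spectrum in stages to avoid the condition number goes back to [8], [13].

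A separate line of work seeks the best dependence on $r$; see [14] and the recent preprint [15] on optimal sampling. Our exponent of $r$ does not compete with that line or with convex methods. Our subject is alternating minimization with surplus columns.

**Over-parameterization and random starts.** Small random initialization has been analyzed for matrix sensing [22] and rank-one completion [16]. The closest result to ours is that of Ma and Fattahi [17], for unregularized gradient descent and positive semidefinite targets. With an overestimated rank, their final accuracy is set by the initialization scale, and the required sample size grows as that scale decreases.

Damped preconditioners appear in [18], [19]. Liu et al. [20], [21] apply them alternately to the two factors. Rule PG adds weight decay to their gradient step. It is also the regression step of softImpute-ALS [5], with the residual scaled by $1/p$.

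## II. Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\circ$ for the entrywise product. The operator $\mathcal P_\Omega$ sets entries outside $\Omega$ to zero. The constants $C,C_0,C_1$ are universal.

**Fact 1 (Bernstein inequalities [23], [24]).** Let $y_j$ be independent and centered, with $\|y_j\|\le B$. If they are symmetric $n\times n$ matrices and $\|\sum_j\mathbb Ey_j^2\|\le v$, then
$$
\Pr\Big(\Big\|\sum_jy_j\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2v+2Bt/3}\Big).
$$
If they lie in a separable Hilbert space and $\sum_j\mathbb E\|y_j\|^2\le v$, the same bound holds with prefactor $2$.

**Fact 2 (Gaussian matrices [25], [26]).** Let $G\in\mathbb R^{m\times k}$ have independent $\mathcal N(0,1/k)$ entries, and let $B$ be fixed. Each of the following holds with probability at least $1-e^{-kt^2/2}$:

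- $\sigma_m(G)\ge1-\sqrt{m/k}-t$, provided $m\le k$;
- $\|BG\|\le\|B\|_F/\sqrt k+(1+t)\|B\|$;
- $\|G\|_F\le\sqrt m+t$.

## III. Main results

### A. Problem formulation and assumptions

Let $X_\star=U\Sigma V^\top$ be a compact SVD of rank $r\ge1$.

**Assumption 1 (Incoherence).** Every row of $U$ and $V$ has squared norm at most $\nu$. Standard $\mu$-incoherence gives $\nu=\mu r/\min(n_1,n_2)$.

**Assumption 2 (Sampling and noise).** Each entry belongs to $\Omega$ independently with probability $p$. The entries of $Z$ are independent and centered, with $|Z_{ij}|\le\sigma$. The objects $\Omega$, $Z$ and $G$ are independent.

We assume nothing about $\Sigma$.

### B. Main theorem

**Theorem 1.** Suppose that Assumptions 1 and 2 hold, and that
$$
p\ge C\nu r^2\log^2n,\qquad k\ge4r,\qquad \lambda_0\ge\|X_\star\|.
$$
Put $\lambda_{\min}=C\sigma\sqrt{n/p}\,\log n$. With probability at least $1-n^{-10}-3e^{-k/32}$, the following holds for Algorithm 1 under either rule. In every stage $s$ with $\lambda_s\ge\lambda_{\min}$, every computed estimate satisfies
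$$
\|X-X_\star\|\le24\lambda_s,\qquad
\|X-X_\star\|_F\le24\sqrt r\,\lambda_s,\qquad
\|X-X_\star\|_{\max}\le48\nu\lambda_s .
$$

*Proof.* See Section III-D.

**Remark 1 (Sample size).** The condition on $p$ asks for $O(\mu r^3n\log^2n)$ entries. For bounded $r$, this is within one logarithmic factor of the lower bound in [2].

**Remark 2 (Choice of search rank).** Only an upper bound $\bar r\ge r$ is needed. Any $k\ge\max(4\bar r,320\log n)$ gives success probability at least $1-4n^{-10}$. A larger $k$ costs computation but no additional samples.

**Remark 3 (Uniformity).** The event in Theorem 1 depends on $X_\star$ only through its row and column spaces. It therefore covers all targets with those spaces simultaneously.

**Remark 4 (Computational complexity).** For $k\le n$, a sweep takes $O(|\Omega|k+nk^2)$ arithmetic operations under PG and $O(|\Omega|k^2+nk^3)$ under LS. Reseeding takes $O(nk^2)$.

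### C. Why Euclidean arguments fail for entry sampling

If $(i,j)\notin\Omega$, then $X_\star+te_ie_j^\top$ fits the observations as well as $X_\star$ does, for every $t$. Restricted strong convexity therefore fails at rank $r+1$. The same direction shows that no inequality
$$
\|(p^{-1}\mathcal P_\Omega-I)E\|\le\delta\|E\|_F \tag{2}
$$
can hold for all $E$ with $\delta<1$.

A random start causes a second problem. Its Euclidean overlap with a signal direction is about $\sqrt{k/n}$. For small $k$ this is far below the relative sampling error, so a spectral norm bound cannot rule out cancellation of the signal.

A change of norm solves both problems. In the new norm, the analogue of (2) holds for every matrix. The unit ball of the new norm also has Gaussian width $O(\sqrt r)$, so the seed behaves as though the ambient dimension were $O(r)$.

### D. Proof of the main theorem

We work in $\mathbb R^n=\mathbb R^{n_1}\oplus\mathbb R^{n_2}$ and call the two summands the *sides*. The dilation of an $n_1\times n_2$ matrix $B$ is $\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$. Let $A$, $\xi$ and $H$ be the dilations of
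$$
X_\star,\qquad \big(p^{-1}\mathbf 1_{(i,j)\in\Omega}-1\big)_{ij},\qquad p^{-1}\mathcal P_\Omega(Z),
$$
respectively. Let $P=\operatorname{diag}(UU^\top,VV^\top)$ and $P_\perp=I-P$. Factors and the seed are padded with zero rows, so that each is supported on one side.

**Lemma 1 (Change of norm).** Suppose that $p\ge\nu\log n$, and set
$$
\delta=C_0\sqrt{\frac{\nu r\log n}{p}},\qquad \tau=C_0\sigma\sqrt{\frac{n\log n}{p}}.
$$
With probability at least $1-n^{-10}$, there is a positive definite matrix $S$, determined by $(P,\Omega,Z)$, such that:

(a) $SP=PS=P$ and $\|S\|\le\sqrt n$;

(b) $\|S^{-1}\|\le2$, $\|S^{-1}\|_F^2\le12r$ and $\max_i\|S^{-1}e_i\|^2\le8\nu$;

(c) $\|S(\xi\circ E)S^{-1}\|\le\delta\|SES\|_F$ for every $E\in\mathbb R^{n\times n}$;

(d) $\|SHS^{-1}\|\le\tau$.

*Proof.* See Appendix A.

By (a), we have $\|Sz\|^2=\|Pz\|^2+\|SP_\perp z\|^2$ for every $z$.

**Lemma 2 (The seed).** Let $k\ge4r$, and condition on $S$. With probability at least $1-3e^{-k/32}$, we have $\|SG\|_F\le2n$, and every $z$ on the second side satisfies
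$$
\|Pz\|^2\le32\|G^\top z\|^2+800\|SP_\perp z\|^2. \tag{3}
$$

*Proof.* See Appendix B.

The rest of the proof is deterministic on these two events. The algorithm is homogeneous, so in stage $s$ we divide $A$, $H$, $\tau$, the factors and the estimates by $\lambda_s$. The damping then equals $1$. Set $\varepsilon^2=2^{-15}/T$. If $C$ is large enough, every stage covered by the theorem satisfies
$$
\delta\sqrt r\le\varepsilon/24,\qquad \tau\le\varepsilon/4. \tag{4}
$$

Consider either half-step, and call its input factor $R$ and its output factor $L$. Let $J$ be the coordinate projector onto the side of $R$, and define
$$
Q=R(R^\top R+I)^{-1/2},\qquad \Pi=QQ^\top=I-(I+RR^\top)^{-1}.
$$
Place the old and new estimates in the block occupied by $AJ$, and write $E=AJ-X$ and $E^+=AJ-X^+$. The normal equations for LS are
$$
\widetilde L(R^\top R+I)=\big(X^++p^{-1}\mathcal P_\Omega(M-X^+)\big)R.
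$$
Both rules therefore take the form
$$
L=(A+N)Q,\qquad X^+=(A+N)\Pi,\qquad
N=\begin{cases}\xi\circ E^++H&\text{(LS)},\\ \xi\circ E+H&\text{(PG)}.\end{cases} \tag{5}
$$

**Definition 1.** A factor $R$ is *regular* if $\|SP_\perp R\|\le1$ and $\|SP_\perp R\|_F\le\sqrt r$. It has *coverage* $(\theta,K,\rho)$ if every $z$ on its side satisfies
$$
\|Az\|^2\le\theta\|Pz\|^2+K\|R^\top z\|^2+\rho\|SP_\perp z\|^2. \tag{6}
$$

Coverage says that $R$ misses no signal direction whose singular value is well above $\sqrt\theta$. A large $K$ allows such a direction to be present with very small amplitude. Coverage is preserved when any parameter is increased.

**Lemma 3 (Coverage controls the error).** Suppose that $R$ is regular and has coverage $(22,2,1)$. Under PG, suppose also that $\|SES\|_F\le12\sqrt r$. Then
$$
\|SNS^{-1}\|\le\varepsilon,\qquad \|SN^\top S^{-1}\|\le\varepsilon, \tag{7}
$$
$$
\|SE^+S\|\le6,\qquad \|SE^+S\|_F\le6\sqrt r, \tag{8}
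$$
$$
\|SP_\perp L\|\le\sqrt2\,\varepsilon,\qquad \|SP_\perp L\|_F\le\sqrt{2r}\,\varepsilon. \tag{9}
$$
In particular, $L$ is regular.

*Proof.* See Appendix C.

The next lemma shows that a half-step divides $K$ by about $\theta$ and barely changes $\theta$. It requires no spectral gap. The proof tracks an indefinite quadratic form, as in the cone criteria of hyperbolic dynamics [27].

**Lemma 4 (Propagation of coverage).** Suppose that $R$ is regular and has coverage $(\theta,K,\rho)$ with $\theta>0$, and that (7) holds. Let $c=\max(1,\rho/\theta)$. Then $L$ has coverage
$$
\Big(\theta+2c\varepsilon^2,\ \ \max\Big\{2,\frac{K+2\rho}{\theta}\Big\},\ \ 2c\varepsilon^2\Big).
$$

*Proof.* Fix $z$ on the side of $L$. Put $x=Az+N^\top z$ and $\zeta=(I+RR^\top)^{-1}x$. Both vectors lie on the side of $R$. Since $x-\zeta=RR^\top\zeta$,
$$
\|L^\top z\|^2=x^\top\Pi x=\|x-\zeta\|^2+\|R^\top\zeta\|^2. \tag{10}
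$$
Define $q(y)=\|Ay\|^2-\theta\|Py\|^2$. Expanding the squares and using $A=A^\top=PAP$ gives
$$
q(\zeta)+\theta\|Az-P\zeta\|^2-\theta q(z)=\|A\zeta-\theta Pz\|^2\ge0. \tag{11}
$$
We have $Az-P\zeta=P(x-\zeta)-PN^\top z$ and $P_\perp\zeta=P_\perp N^\top z-P_\perp RR^\top\zeta$. Together with regularity, these identities give
$$
\begin{aligned}
\|Az-P\zeta\|^2&\le2\|x-\zeta\|^2+2\|PN^\top z\|^2,\\
\|SP_\perp\zeta\|^2&\le2\|SP_\perp N^\top z\|^2+2\|R^\top\zeta\|^2.
\end{aligned}
$$
Apply (6) to $\zeta$ and substitute into (11). This yields
$$
q(z)\le\frac{K+2\rho}{\theta}\|R^\top\zeta\|^2+2\|x-\zeta\|^2+2c\|SN^\top z\|^2.
$$
The first two terms are bounded through (10). By (7), the last is at most $2c\varepsilon^2(\|Pz\|^2+\|SP_\perp z\|^2)$. ∎

*Proof of Theorem 1.* We show by induction that every stage begins, in its own units, with
$$
\widehat R\text{ of coverage }(21,2,1),\quad
\|SP_\perp\widehat R\|\le\tfrac12,\quad
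\|SP_\perp\widehat R\|_F\le\tfrac{\sqrt r}2,\quad
\|SES\|_F\le12\sqrt r. \tag{12}
$$
For $s=0$ this holds because $\widehat R=0$, $X=0$ and $\|A\|\le1$. Assume (12) at stage $s$.

*Step 1: the error stays bounded during the stage.* By Lemma 2, the factor $R=[\widehat R,G/(4n)]$ is regular. It inherits coverage $(21,2,1)$ from $\widehat R$.

Apply Lemmas 3 and 4 in turn. After $j\le2T$ half-steps, the factor is regular and has coverage $(21+2j\varepsilon^2,2,1)$. Since $4T\varepsilon^2<1$, Lemma 3 remains applicable throughout. Thus (7)–(9) hold at every half-step.

By (8) and Lemma 1(b),
$$
\|E^+\|\le24,\qquad \|E^+\|_F\le24\sqrt r,\qquad
|E^+_{ij}|\le6\|S^{-1}e_i\|\,\|S^{-1}e_j\|\le48\nu .
$$
These are the bounds claimed for stage $s$.

*Step 2: the seed improves the coverage.* Substitute (3) into the coverage inequality for $\widehat R$. This gives
$$
\|Az\|^2\le672\|G^\top z\|^2+2\|\widehat R^\top z\|^2+16801\|SP_\perp z\|^2.
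$$
Hence the initial factor $R$ also has coverage $(4,\,2^{14}n^2,\,2^{15})$. We propagate this second triple by Lemma 4, whose other hypotheses were verified in Step 1.

After one half-step, the factor has coverage $(4+2^{14}\varepsilon^2,\,2^{13}n^2,\,1)$. Each later half-step has $c=1$. It adds $2\varepsilon^2$ to $\theta$, replaces $K$ by at most $\max(2,K/2)$, and sets $\rho=2\varepsilon^2$. Our choices of $T$ and $\varepsilon$ ensure that
$$
2^{2T-1}\ge2^{13}n^2,\qquad (2^{14}+4T)\varepsilon^2\le1.
$$
The final factor $R$ of the stage therefore has coverage $(5,2,2\varepsilon^2)$.

*Step 3: truncation and halving.* The matrix $PR$ has rank at most $r\le k$. By (9) and Lemma 1(b), $\sigma_{k+1}(R)\le\|P_\perp R\|\le2\sqrt2\,\varepsilon$. The truncated factor $\widehat R=RO$ thus satisfies
$$
\|R^\top z\|^2\le\|\widehat R^\top z\|^2+8\varepsilon^2\|z\|^2
\le\|\widehat R^\top z\|^2+32\varepsilon^2\|Sz\|^2.
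$$
It has coverage $(5+64\varepsilon^2,2,66\varepsilon^2)$, and hence coverage $(21/4,2,1/4)$. It also inherits the bounds (9).

Passing to the units of stage $s+1$ doubles $A$, $\widehat R$ and $E$. The coverage becomes $(21,2,1)$, and the other parts of (12) follow from (8) and (9). ∎

## IV. Exact and noisy completion

### A. Exact completion

**Corollary 1.** Let $\sigma=0$. On the event of Theorem 1, the estimates converge to $X_\star$. For every $\epsilon\in(0,1/2)$, they satisfy $\|X-X_\star\|\le\epsilon\lambda_0$ after $O(\log n\,\log(1/\epsilon))$ sweeps. Moreover, the bounds of Theorem 1 remain valid if every stage with $\lambda_s\le\sigma_r(X_\star)/7$ is shortened to one sweep.

*Proof.* The first two claims follow because $\lambda_{\min}=0$. In a shortened stage, $\|Az\|\ge7\|Pz\|$, so $21\|Pz\|^2\le\frac12\|Az\|^2$. Coverage $(21,2,1)$ then implies coverage $(4,4,2)$. Two applications of Lemma 4 give coverage $(5,2,2\varepsilon^2)$, which replaces Step 2. ∎

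If $\|X_\star\|$ and $\sigma_r(X_\star)$ are known up to constant factors, the shortened schedule takes $O(\log n\,\log(2\kappa)+\log(1/\epsilon))$ sweeps. The original schedule requires no knowledge of $\sigma_r(X_\star)$.

### B. Noisy completion

**Corollary 2.** Let $\sigma>0$ and $\lambda_0\ge\max(\|X_\star\|,\lambda_{\min})$. Stop after the last stage with $\lambda_s\ge\lambda_{\min}$. On the event of Theorem 1,
$$
\|X-X_\star\|_F=O\Big(\sigma\sqrt{\frac{nr}{p}}\,\log n\Big),\qquad
\|X-X_\star\|_{\max}=O\Big(\nu\sigma\sqrt{\frac np}\,\log n\Big).
$$

*Proof.* The last stage has $\lambda_s<2\lambda_{\min}$. ∎

**Remark 5 (Comparison with the oracle).** Up to the logarithm, the Frobenius bound is the error of an oracle that knows the tangent space at $X_\star$ [28]. It does not depend on $k$ or $\kappa$. It also holds when some singular values of $X_\star$ lie below the noise level.

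## V. Conclusion

Damped alternating minimization with an overestimated rank completes an incoherent matrix from one sample of $O(\mu r^3n\log^2n)$ entries. It starts at random and converges linearly, with no dependence on the condition number.

Two questions remain. The first is whether $r^3$ can be reduced to $r$ for this algorithm. The second is whether the normalization and the reseeding, both of which our proof uses, can be removed.

## References

[1] E. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, 2009.

[2] E. Candès and T. Tao, "The power of convex relaxation: Near-optimal matrix completion," *IEEE Trans. Inf. Theory*, 2010.

[3] Y. Chen, "Incoherence-optimal matrix completion," *IEEE Trans. Inf. Theory*, 2015.

[4] Y. Koren, R. Bell, and C. Volinsky, "Matrix factorization techniques for recommender systems," *Computer*, 2009.

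[5] T. Hastie, R. Mazumder, J. Lee, and R. Zadeh, "Matrix completion and low-rank SVD via fast alternating least squares," *JMLR*, 2015.

[6] P. Jain, P. Netrapalli, and S. Sanghavi, "Low-rank matrix completion using alternating minimization," *STOC*, 2013.

[7] M. Hardt, "Understanding alternating minimization for matrix completion," *FOCS*, 2014.

[8] M. Hardt and M. Wootters, "Fast matrix completion without the condition number," *COLT*, 2014.

[9] R. Sun and Z.-Q. Luo, "Guaranteed matrix completion via non-convex factorization," *IEEE Trans. Inf. Theory*, 2016.

[10] C. Ma, K. Wang, Y. Chi, and Y. Chen, "Implicit regularization in nonconvex statistical estimation," *Found. Comput. Math.*, 2020.

[11] J. Chen, D. Liu, and X. Li, "Nonconvex rectangular matrix completion via gradient descent without $\ell_{2,\infty}$ regularization," *IEEE Trans. Inf. Theory*, 2020.

[12] L. Ding and Y. Chen, "Leave-one-out approach for matrix completion: Primal and dual analysis," *IEEE Trans. Inf. Theory*, 2020.

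[13] P. Jain and P. Netrapalli, "Fast exact matrix completion with finite samples," *COLT*, 2015.

[14] J. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian, "Matrix completion in almost-verification time," *FOCS*, 2023.

[15] "Optimal sampling and nonconvex recovery for matrix completion," arXiv:2612.47139.

[16] D. Kim and H. W. Chung, "Rank-1 matrix completion with gradient descent and small random initialization," *NeurIPS*, 2023.

[17] J. Ma and S. Fattahi, "Convergence of gradient descent with small initialization for unregularized matrix completion," *COLT*, 2024.

[18] G. Zhang, S. Fattahi, and R. Y. Zhang, "Preconditioned gradient descent for over-parameterized nonconvex matrix factorization," *NeurIPS*, 2021.

[19] X. Xu, Y. Shen, Y. Chi, and C. Ma, "The power of preconditioning in overparameterized low-rank matrix sensing," *ICML*, 2023.

[20] Z. Liu, Z. Han, Y. Tang, S. Tang, and Y. Wang, "Efficient over-parameterized matrix sensing from noisy measurements via alternating preconditioned gradient descent," arXiv:2502.00463.

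[21] Z. Liu, Z. Han, Y. Tang, J. Fan, and Y. Wang, "Efficient low-tubal-rank tensor estimation via alternating preconditioned gradient descent," arXiv:2512.07490.

[22] D. Stöger and M. Soltanolkotabi, "Small random initialization is akin to spectral learning," *NeurIPS*, 2021.

[23] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[24] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.

[25] K. Davidson and S.z. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, 2001.

[26] N. Halko, P.-G. Martinsson, and J. Tropp, "Finding structure with randomness," *SIAM Review*, 2011.

[27] J. Lewowicz, "Lyapunov functions and topological stability," *J. Differential Equations*, 1980.

[28] E. Candès and Y. Plan, "Matrix completion with noise," *Proc. IEEE*, 2010.

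## Appendix

Appendices A, B and C prove Lemmas 1, 2 and 3, respectively.

### A. Proof of Lemma 1

Set $\Gamma_0=P+(r/n)I$, $d_i=(\Gamma_0)_{ii}$ and $D=\operatorname{diag}(d_i)$. Since $2r=\operatorname{tr}P\le n\nu$ and $2r\le n$,
$$
r/n\le d_i\le2\nu,\qquad \sum_id_i=3r,\qquad \|\Gamma_0\|\le3/2.
$$
For a large constant $C_1$, let
$$
a=C_1\sqrt{\nu r\log n/p},\qquad b=C_1\sigma\sqrt{n\log n/p}.
$$
If $\sigma=0$, omit every term involving $H$ or $b$ below. We will construct a matrix $\Gamma$ with $\Gamma_{ii}\le2d_i$ and
$$
\Gamma_0\preceq\Gamma\preceq2I,\qquad
\Gamma\circ\big(\xi(\Gamma\circ\Gamma)\xi\big)\preceq a^2\Gamma,\qquad
H\Gamma H\preceq b^2\Gamma. \tag{13}
$$

*Step 1: two spectral bounds.* Apply Fact 1 with one summand for each entry of $X_\star$. For $D^{1/2}\xi D^{1/2}$ we may take $(v,B)=(6r\nu/p,\,2\nu/p)$. For $H$ we may take $(v,B)=(\sigma^2n/p,\,\sigma/p)$. Since $p\ge\nu\log n\ge(\log n)/n$, with probability at least $1-n^{-10}/2$,
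$$
s_1:=\|D^{1/2}\xi D^{1/2}\|\le a/64,\qquad s_2:=\|H\|\le b/16. \tag{14}
$$

*Step 2: a contraction.* Let $\mathcal H=\ell^2$, and fix a linear isometry
$$
\iota:\ \mathbb R^n\oplus\mathcal H^{\otimes3}\oplus\mathcal H\to\mathcal H,
$$
where tensor products are Hilbert tensor products. Let $\mathcal F$ be the set of arrays $F=(f_1,\dots,f_n)\in\mathcal H^n$ with $\|f_i\|^2\le2d_i$. It is complete for the distance $\|F-F'\|=(\sum_i\|f_i-f_i'\|^2)^{1/2}$. Define
$$
m_i(F)=\sum_j\xi_{ij}\,f_j\otimes f_j,\qquad h_i(F)=d_i^{-1/2}\sum_jH_{ij}f_j.
$$
Let $[\,\cdot\,]$ denote projection onto the centered ball of radius $1/4$, which is a 1-Lipschitz map. Put
$$
\Psi(F)_i=\iota\Big(\Gamma_0^{1/2}e_i,\ \ f_i\otimes[m_i(F)/a],\ \ \sqrt{d_i}\,[h_i(F)/b]\Big).
$$
Then $\|\Psi(F)_i\|^2\le(1+\frac2{16}+\frac1{16})d_i$, so $\Psi$ maps $\mathcal F$ into itself.

On $\mathcal F$ we have $\|f_j\otimes f_j-f_j'\otimes f_j'\|\le2\sqrt{2d_j}\,\|f_j-f_j'\|$. A real matrix has the same operator norm on Hilbert-valued vectors as on real ones. Therefore
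$$
\begin{aligned}
\Big(\sum_id_i\|m_i(F)-m_i(F')\|^2\Big)^{1/2}&\le2\sqrt2\,s_1\|F-F'\|,\\
\Big(\sum_id_i\|h_i(F)-h_i(F')\|^2\Big)^{1/2}&\le s_2\|F-F'\|.
\end{aligned} \tag{15}
$$
On (14), the Lipschitz constant of $\Psi$ is thus at most $\frac14+4s_1/a+s_2/b\le\frac12$. Let $F$ be its fixed point.

*Step 3: the projections are inactive at $F$.* For each $l$, define $\Psi^{(l)}$ by setting row and column $l$ of $\xi$ and $H$ to zero. If the modified matrices satisfy (14), let $F^{(l)}$ be the fixed point of $\Psi^{(l)}$. Otherwise let $F^{(l)}=0$. In both cases $F^{(l)}$ lies in $\mathcal F$, and it is independent of row $l$ of $(\xi,H)$.

Condition on $F^{(l)}$ and apply the Hilbert space form of Fact 1.

- For $m_l(F^{(l)})$, we may take $(v,B)=(24r\nu/p,\ 4\nu/p)$.
- For $h_l(F^{(l)})$, we may take $(v,B)=(6\sigma^2n/p,\ 2\sigma\sqrt{\nu n/r}/p)$.

Since $p\ge\nu\log n$, a union bound gives, with probability at least $1-n^{-10}/2$,
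$$
\|m_l(F^{(l)})\|\le a/8,\qquad \|h_l(F^{(l)})\|\le b/8\qquad\text{for all }l. \tag{16}
$$

Assume (14) and (16). Zeroing a row and column cannot increase a spectral norm, so each $F^{(l)}$ is a fixed point of $\Psi^{(l)}$.

Consider the array $\Psi(F^{(l)})-\Psi^{(l)}(F^{(l)})$. Its entry $l$ has squared norm at most $3d_l/16$. Its other entries have total squared norm at most
$$
\sum_{i\ne l}\Big(\frac{8d_i\xi_{il}^2d_l^2}{a^2}+\frac{2H_{il}^2d_l}{b^2}\Big)
\le d_l\Big(\frac{8s_1^2}{a^2}+\frac{2s_2^2}{b^2}\Big)\le\frac{d_l}{16}.
$$
The contraction property gives $\|F-F^{(l)}\|\le\frac12\|F-F^{(l)}\|+\frac12\sqrt{d_l}$, so $\|F-F^{(l)}\|\le\sqrt{d_l}$. Keeping only the term $i=l$ in (15), and using (16), we obtain
$$
\|m_l(F)\|\le\frac a8+2\sqrt2\,s_1\le\frac a4,\qquad
\|h_l(F)\|\le\frac b8+s_2\le\frac b4.
$$
Thus neither projection changes its argument at $F$.

*Step 4: the Gram matrix.* Define $\Gamma_{ij}=\langle f_i,f_j\rangle$. Taking inner products in $F=\Psi(F)$ gives
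$$
\Gamma=\Gamma_0+\Gamma\circ W+b^{-2}H\Gamma H,\qquad W=a^{-2}\xi(\Gamma\circ\Gamma)\xi.
$$
The matrix $W$ is the Gram matrix of the vectors $m_i(F)/a$, so $W\succeq0$ and $W_{ii}\le1/16$. By the Schur product theorem,
$$
0\preceq\Gamma\circ W\preceq\|\Gamma\|\,(I\circ W).
$$
Hence $\|\Gamma\|\le\frac32+(\frac1{16}+\frac1{256})\|\Gamma\|$, which gives $\|\Gamma\|\le2$. All three summands of $\Gamma$ are positive semidefinite, so (13) follows.

*Step 5: a bound for every matrix.* Let $g_i=\Gamma^{1/2}e_i$. Write an arbitrary matrix as $E=\Gamma^{1/2}B\Gamma^{1/2}$. For a unit vector $y$, let $w=(\xi\circ E)\Gamma^{1/2}y$. Its coordinates are
$$
w_i=\sum_j\xi_{ij}(g_i^\top Bg_j)(g_j^\top y)
=\Big\langle g_i\otimes\sum_j\xi_{ij}\,g_j\otimes g_j,\ \ B\otimes y\Big\rangle.
$$
The vectors in the first slot have Gram matrix $\Gamma\circ(\xi(\Gamma\circ\Gamma)\xi)$. Cauchy–Schwarz and (13) give $ww^\top\preceq a^2\|B\|_F^2\,\Gamma$. This and the last part of (13) show that
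$$
\|\Gamma^{-1/2}(\xi\circ E)\Gamma^{1/2}\|\le a\|\Gamma^{-1/2}E\Gamma^{-1/2}\|_F,\qquad
\|\Gamma^{-1/2}H\Gamma^{1/2}\|\le b. \tag{17}
$$

*Step 6: making the signal space orthogonal.* Set $S=(P+P_\perp\Gamma^{-1}P_\perp)^{1/2}$. Since $\Gamma\succeq(r/n)I$, part (a) holds.

Write $|z|=\|\Gamma^{-1/2}z\|$, so that $\|Sz\|^2=\|Pz\|^2+|P_\perp z|^2$. From $P\preceq\Gamma\preceq2I$ we get $|Pz|\le\|Pz\|\le\sqrt2\,|z|$. Therefore
$$
|z|\le\|Pz\|+|P_\perp z|\le\sqrt2\,\|Sz\|,\qquad
\|Sz\|^2\le\big(2+(1+\sqrt2)^2\big)|z|^2\le8|z|^2.
$$
The first inequality gives $S^{-2}\preceq2\Gamma$. Since $\|\Gamma\|\le2$ and $\Gamma_{ii}\le2d_i$, this proves (b).

The two inequalities also give $\|\Gamma^{-1/2}S^{-1}\|\le\sqrt2$ and $\|S\Gamma^{1/2}\|\le\sqrt8$. Hence (17) implies
$$
\|S(\xi\circ E)S^{-1}\|\le8a\|SES\|_F,\qquad \|SHS^{-1}\|\le4b.
$$
This proves (c) and (d) with $C_0=8C_1$. ∎

### B. Proof of Lemma 2

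The seed is independent of $S$. Apply Fact 2 with $t=1/4$. With the stated probability,
$$
\sigma_r(PG)\ge\tfrac14,\qquad
\|S^{-1}G\|\le\sqrt{12r/k}+\tfrac52\le5,\qquad
\|G\|_F\le2\sqrt n.
$$
The last bound and $\|S\|\le\sqrt n$ give $\|SG\|_F\le2n$. For $z$ on the second side, the first two bounds give
$$
\|Pz\|\le4\|G^\top Pz\|
\le4\|G^\top z\|+4\|G^\top S^{-1}SP_\perp z\|
\le4\|G^\top z\|+20\|SP_\perp z\|.
$$
Squaring proves (3). ∎

### C. Proof of Lemma 3

By (5) and $J\Pi=\Pi$,
$$
E^+=AJ(I-\Pi)-N\Pi. \tag{18}
$$

To bound the first term, take a unit vector $y$ and set $\zeta=(I-\Pi)JAy$. This vector lies on the side of $R$ and solves $(I+RR^\top)\zeta=JAy$. Hence
$$
m:=\|\zeta\|^2+\|R^\top\zeta\|^2=\langle y,A\zeta\rangle\le\|A\zeta\|.
$$
Also $P_\perp\zeta=-P_\perp RR^\top\zeta$, so regularity gives $\|SP_\perp\zeta\|\le\|R^\top\zeta\|$. In particular, $\|S\zeta\|^2\le m$. Coverage now yields
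$$
m^2\le\|A\zeta\|^2\le22\|\zeta\|^2+3\|R^\top\zeta\|^2\le25m,
$$
so $\|S\zeta\|\le5$. Since $AS=A$ and $AJ$ has rank $r$, the matrix $SAJ(I-\Pi)S$ has spectral norm at most $5$ and Frobenius norm at most $5\sqrt r$.

For the second term, note that $\|Q\|\le1$ and $\operatorname{rank}(PQ)\le r$. Together with regularity, this gives
$$
\|SQ\|\le\sqrt2,\qquad \|SQ\|_F\le\sqrt{2r}. \tag{19}
$$
Let $\beta=\max(\|SNS^{-1}\|,\|SN^\top S^{-1}\|)$. Using $SN\Pi S=(SNS^{-1})(SQ)(SQ)^\top$ in (18), we find
$$
\|SE^+S\|\le5+2\beta,\qquad \|SE^+S\|_F\le(5+2\beta)\sqrt r. \tag{20}
$$

Since $\xi$ and $H$ are symmetric, Lemma 1(c) and (d) apply to both $N$ and $N^\top$. Under PG, (4) gives $\beta\le12\delta\sqrt r+\tau\le\varepsilon$. Under LS, (4) and (20) give
$$
\beta\le\frac{\varepsilon}{24}(5+2\beta)+\frac\varepsilon4,
$$
so again $\beta\le\varepsilon$. This proves (7), and (8) follows from (20). Finally, $SP_\perp L=P_\perp(SNS^{-1})(SQ)$, so (19) gives (9). ∎
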